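# The slowest forgetting allowed by the default state of a metaplastic synapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the metaplastic synapses of Mehta and Luck, the trace of a single potentiating signal decays under white noise with exponent $\theta=1+\xi_{\rm d}/\xi_{\rm s}$. The static length $\xi_{\rm s}$ describes the exponential profile of the default state, and the dynamical length $\xi_{\rm d}$ that of the rates. We keep the default state fixed, allow arbitrary Markov transitions, and ask which decay laws can be sustained at all late times. For synapses that treat potentiation and depression symmetrically, the law $t^{-1}\exp(-\sqrt{8\ln t/\xi_{\rm s}})$ is attained up to a constant factor, and no architecture can lower the constant 8. Without the symmetry the optimal constant is 4. If the symmetry and exponential lower bounds on the exit rates are retained, the exponent $\theta$ cannot be improved. We also treat other default states. A profile decaying with depth as $n^{-\kappa}$, $\kappa>1$, has optimal exponent $\kappa/(\kappa+1)$. The threshold for sustaining a $1/t$ law lies at half-exponential profiles, the borderline case being left open.

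## 1. Introduction

A synapse with a bounded range of strengths must overwrite old memories in order to record new ones [1]. Hidden internal states can make this loss gradual, as Fusi, Drew and Abbott showed with their cascade model [2]. Mehta and Luck [3] studied two infinitely deep synapses of this kind, one of which was later used to interpret experiments on *Lymnaea* [4]. Their analysis involves two lengths. The stationary, or default, occupation of level $n$ is proportional to $e^{-n/\xi_{\rm s}}$, and the transition rates at that level are proportional to $e^{-n/\xi_{\rm d}}$. For both architectures, scaling arguments and numerical work gave a memory trace decaying with exponent

$$\theta=1+\frac{\xi_{\rm d}}{\xi_{\rm s}}.\tag{1.1}$$

One may wonder whether a third architecture would do better with the same default state. The general limits known to us do not decide this. Lahiri and Ganguli [5] proved that the area under the memory curve of an $M$-state synapse is at most $M-1$, and that serial chains with sticky ends approach this value. Their bound is void at infinite depth, and its natural scale $M/t$ cannot detect a loss with respect to $1/t$. Benna and Fusi [6] identified $t^{-1/2}$ as essentially the slowest decay compatible with bounded fluctuations, and approached it with synapses made of many coupled variables; see also [7] for bounds in terms of the number of states. None of these works constrains the default state.

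In this paper we optimise over all transition rules with a given default state. No locality or detailed balance is assumed. We say that a synapse *sustains* a law $g(t)$ if its memory trace is at least $g(t)$ for all large $t$. Our main result concerns symmetric synapses with the default state of [3]. The law

$$\frac1t\,\exp\left(-c\sqrt{\ln t}\right)\tag{1.2}$$

can be sustained if $c>\sqrt{8/\xi_{\rm s}}$, and cannot if $c<\sqrt{8/\xi_{\rm s}}$. A single synapse can therefore outlast every power law (1.1), although none reaches $1/t$. The same method gives the optimal constant without symmetry, the optimal exponent for algebraic default states, and the threshold for $1/t$ forgetting.

The impossibility results rest on an inequality that assigns one time scale to each level. Defining such scales by escape probabilities is a standard idea in the theory of metastability, for both reversible [8] and irreversible [9, 10] chains. Here we need an estimate that assumes no separation of scales and loses only a power of the number of levels. Square roots in an exponent, as in (1.2), are familiar from rational approximation [11] and from the approximation of power laws by finitely many exponentials [12]. In those problems the limited resource is the number of modes, whereas here it is their statistical weight.

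Section 2 defines the class of synapses, and Section 3 collects the facts about Markov chains that we need. The general inequality is derived in Section 4. It is applied to a finite static length in Section 5 and to other default states in Section 6. Section 7 discusses the results and their limits. Appendix A proves the main technical lemma, and Appendix B contains the construction used in Section 6.

## 2. The models

A *profile* is a positive non-increasing sequence $S_0,S_1,\dots$ with sum 1. We denote its tail by

$$E_n=\sum_{k\ge n}S_k .$$

A synapse has two states $(n,+)$ and $(n,-)$ at each level $n\ge0$. We call them mirror images of each other, and write $\bar x$ for the mirror image of $x$. A potentiating (LTP) signal acts by a stochastic matrix $W^+$, and a depressing (LTD) signal by a stochastic matrix $W^-$. The output is a function $w$ of the state, with $|w|\le1$. Set

$$W=\tfrac12(W^++W^-),\qquad \Delta=\tfrac12(W^+-W^-).$$

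The matrix $W$ gives the average evolution under white noise. The rows of $\Delta$ sum to zero, and $|\Delta(x,y)|\le W(x,y)$.

The synapse *has profile* $S$ if the default state $\pi(n,\pm)=S_n/2$ satisfies $\pi W=\pi$. Starting from $\pi$, we apply one LTP signal at time 1 and white noise afterwards. The memory trace is the mean excess output

$$D(t)=\pi W^+W^{t-1}w-\pi w=\pi\Delta W^{t-1}w .\tag{2.1}$$

We use the following terms.

- The synapse is *symmetric* if $W^-(\bar x,\bar y)=W^+(x,y)$ and $w(\bar x)=-w(x)$. In that case $W$ preserves the *odd* functions, which are those with $u(\bar x)=-u(x)$.
- It is *binary* if $w(n,\pm)=\pm1$. In that case $D(t)$ is the total polarisation studied in [3].

Both models of [3] are symmetric and binary, with profile

$$S_n=(1-e^{-\mu})e^{-\mu n},\qquad \mu=1/\xi_{\rm s}.\tag{2.2}$$

All our examples are binary and irreducible. Our upper bounds on $D(t)$ require neither property, which allows the following reduction.

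**Doubling.** Take any synapse, symmetric or not. Add a disconnected copy in which $W^+$ and $W^-$ are interchanged and $w$ changes sign, and give each copy half of the stationary weight. The trace (2.1) is unchanged. If each state is paired with its copy to form a level, the result is a symmetric synapse with profile

$$S'_k=\tfrac12S_{\lfloor k/2\rfloor}.\tag{2.3}$$

The same device applies to any countably infinite state space with a positive stationary law. The profile is then the list of stationary probabilities in decreasing order.

Below, $C$ and $C'$ denote positive constants that may depend on the synapse and change from line to line.

## 3. Formalism

Let $X_t$ be the Markov chain with transition matrix $W$. We write

$$L=I-W,\qquad \langle u,v\rangle=\sum_x\pi(x)u(x)v(x),\qquad \|u\|_1=\sum_x\pi(x)|u(x)|,$$

and $\|u\|_\infty$ for the supremum norm. For a state or set of states $R$, let $H_R$ be the first time $t\ge1$ at which $X_t$ is in $R$. Since $\pi>0$, every state is positive recurrent.

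**Commute distance.** For $x\ne y$ define

$$\operatorname{cap}(x,y)=\pi(x)\,\mathbb P_x(H_y<H_x),\qquad d(x,y)=\frac1{\operatorname{cap}(x,y)},$$

and put $d(x,x)=0$. Between different communicating classes $d$ is infinite. Within a class, a round trip from $x$ to $y$ and back consists of a geometric number of excursions from $x$. By Wald's identity, $d(x,y)$ equals $\mathbb E_xH_y+\mathbb E_yH_x$ divided by the weight of the class. Hence $d$ is symmetric and satisfies the triangle inequality (see [13, ch. 2]).

**Excursions.** For a set $R$ and a state $x\in R$, consider the measure

$$\nu(y)=\pi(x)\,\mathbb E_x\sum_{0\le t<H_R}\mathbf 1(X_t=y).\tag{3.1}$$

It equals $\pi(x)$ at $x$ and vanishes on the rest of $R$. When $R=\{x\}$, it coincides with $\pi$ on the class of $x$, by the cycle representation of the stationary law [14, §1.7]. Therefore $\nu\le\pi$ for every $R$. For bounded $u$, the Markov property and telescoping give

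$$\sum_y\nu(y)Lu(y)=\pi(x)\big(u(x)-\mathbb E_xu(X_{H_R})\big).\tag{3.2}$$

Taking $R=\{x,y\}$, we obtain

$$\operatorname{cap}(x,y)\,|u(x)-u(y)|\le\|Lu\|_1.\tag{3.3}$$

If $y\notin R$, $z\in R$ and $d(y,z)<\infty$, counting the visits to $y$ gives

$$\nu(y)=\frac{\pi(x)\,\mathbb P_x(H_y<H_R)}{\mathbb P_y(H_R<H_y)}\le\operatorname{cap}(x,y)\,\pi(y)\,d(y,z).\tag{3.4}$$

**The time scale of a level.** In a symmetric synapse we have $d(\bar x,\bar y)=d(x,y)$. For either state $x$ of level $n$, define

$$\tau_n=\pi(x)\,\min\{d(x,y):\ y=\bar x\ \text{ or $y$ lies on a level }k<n\}.\tag{3.5}$$

This number lies in $[1,\infty]$. Roughly, it is the time spent at $x$ before the synapse either changes sign within the level or moves to a shallower one.

## 4. Default state and response to an LTP signal

A two-state switch of weight $S_n$ and lifetime $\tau_n$ gives a trace of order $S_n/\tau_n$ until time $\tau_n$. The following inequality compares an arbitrary symmetric synapse with the best such switch that is still active.

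**Proposition 1.** *Consider a symmetric synapse with profile $S$, and integers $T,K,M\ge1$ and $r\ge0$. Set*

$$F=\max\left\{\frac{S_n}{\tau_n}:\ n<K,\ \tau_n>\frac T{40K^3}\right\},\tag{4.1}$$

*with $F=0$ if the set is empty, and*

$$\eta=\min\left\{1,\ 12K^2TF+10KE_K+2^{-r}\right\}.\tag{4.2}$$

*Then there is a time $t$ with $T\le t\le(r+2)T$ such that*

$$D(t)\le\frac{4M\eta}T+2\sqrt{\frac{E_M}T}.\tag{4.3}$$

The proof uses two lemmas. The first limits the contribution of each state to learning. Its proof is a discrete form of Tanaka's local-time argument. It is akin to the area bound of [5] and to the weight lemma for regular branching programs [15].

**Lemma 1.** *If $\|h\|_\infty\le1$, then for every $M\ge1$,*

$$|\pi\Delta h|\le2M\|Lh\|_1+\sqrt{2E_M\|Lh\|_1}.$$

*Proof.* The properties of $\Delta$ noted in Section 2 give

$$|\pi\Delta h|\le\sum_x\pi(x)\sum_yW(x,y)\,|h(y)-h(x)|.\tag{4.4}$$

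Fix $x$ and let $g=|h-h(x)|$. By convexity, $Wg-g\ge-|Lh|$ everywhere. The function $Wg-g$ has mean zero under $\pi$, and $g(x)=0$. Hence

$$\pi(x)\,Wg(x)=-\sum_{z\ne x}\pi(z)(Wg-g)(z)\le\|Lh\|_1 .$$

Each of the $2M$ states on levels $n<M$ thus contributes at most $\|Lh\|_1$ to (4.4). The other states have total weight $E_M$. For them we use the Cauchy–Schwarz inequality together with

$$\sum_{x,y}\pi(x)W(x,y)\big(h(y)-h(x)\big)^2=2\langle h,Lh\rangle\le2\|Lh\|_1 ,$$

where the equality needs only stationarity. ∎

The second lemma says that slow relaxation must come from slow levels. It is proved in Appendix A.

**Lemma 2.** *Consider a symmetric synapse, an integer $K\ge1$ and a number $\sigma>0$. Let $F$ be the largest value of $S_n/\tau_n$ over the levels $n<K$ with $\tau_n>\sigma$, or zero if there are none. Every bounded odd function $u$ satisfies*

$$\|Lu\|_1\le12K^2F\,\|u\|_\infty+5KE_K\,\|Lu\|_\infty+10K^3\sigma\,\|L^2u\|_1 .$$

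*Proof of Proposition 1.* Introduce the time average $\mathcal A$ and the odd function $h$ given by

$$\mathcal A=\frac1T\sum_{s=0}^{T-1}W^s,\qquad h=\mathcal A^{r+1}W^{T-1}w .$$

By (2.1), $\pi\Delta h$ is a convex combination of values $D(t)$ with $T\le t\le(r+2)T$. Since $L\mathcal A=(I-W^T)/T$, we have

$$\|L^jh\|_\infty\le(2/T)^j\qquad(0\le j\le r+1).$$

The numbers $\eta_j=(T/2)^j\|L^jh\|_1$ are therefore at most 1 in this range. For $1\le j\le r$, Lemma 2 with $u=L^{j-1}h$ and $\sigma=T/(40K^3)$ gives

$$\eta_j\le6K^2TF+5KE_K+\tfrac12\eta_{j+1}.$$

Iterating, we find $\eta_1\le\eta$, that is, $\|Lh\|_1\le2\eta/T$. Lemma 1 now bounds $\pi\Delta h$ by the right-hand side of (4.3). At least one of the values $D(t)$ in the convex combination obeys the same bound. ∎

## 5. Finite static length: the slowest forgetting law

**Theorem 1.** *Let $\mu=1/\xi_{\rm s}>0$.*

*(a) There is a symmetric binary synapse with profile (2.2) such that, for all $t\ge1$,*

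$$D(t)\ge\frac{(1-e^{-\mu})e^{-3\mu/2}}{8\,t}\,\exp\left(-\sqrt{8\mu\ln t}\right).$$

*(b) No symmetric synapse with $S_n\le Ce^{-\mu n}$ sustains $t^{-1}\exp(-c\sqrt{\ln t})$ for any $c<\sqrt{8\mu}$.*

### 5.1. Gaussian rates

For part (a), the architecture of Model II of [3] suffices. In that model an LTP signal produces the following moves, and an LTD signal produces their mirror images:

- $(n,-)\to(n-1,-)$ with probability $\alpha_n$;
- $(n,-)\to(n,+)$ with probability $\beta_n$;
- $(n,+)\to(n+1,+)$ with probability $\gamma_n$.

We replace the exponential rates of [3] by Gaussian ones:

$$\alpha_0=0,\qquad \alpha_n=\tfrac14e^{-\mu n^2/2}\quad(n\ge1),\qquad \beta_n=\gamma_n=e^{-\mu}\alpha_{n+1}.\tag{5.1}$$

The profile (2.2) satisfies $\gamma_nS_n=\alpha_{n+1}S_{n+1}$. It follows that one LTP signal takes $\pi$ to the distribution $\frac12(1\pm\alpha_n)S_n$ on the states $(n,\pm)$. An LTD signal gives the mirror distribution, so $\pi$ is stationary under $W$.

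Let $D_n(t)$ be the probability of $(n,+)$ minus that of $(n,-)$, so that $D(t)=\sum_nD_n(t)$. We have $D_n(1)=\alpha_nS_n$ and, with $\gamma_{-1}=0$,

$$D_n(t+1)=\left(1-\tfrac12\alpha_n-\tfrac32\gamma_n\right)D_n(t)+\tfrac12\gamma_{n-1}D_{n-1}(t)+\tfrac12\alpha_{n+1}D_{n+1}(t).$$

All coefficients are non-negative, and $\gamma_n\le\alpha_n$ for $n\ge1$. Therefore

$$D(t)\ge\alpha_nS_n(1-2\alpha_n)^{t-1}\qquad(n\ge1).$$

Choose the least $n\ge1$ with $\mu n^2/2\ge\ln t$. Then $2\alpha_nt\le\frac12$, so that $D(t)\ge\alpha_nS_n/2$. Moreover $\mu(n-1)^2/2\le\ln t$, whence

$$\frac{\mu n^2}2+\mu n=\frac{\mu(n-1)^2}2+2\mu(n-1)+\frac{3\mu}2\le\ln t+\sqrt{8\mu\ln t}+\frac{3\mu}2 .$$

This proves part (a). ∎

### 5.2. Universal bound

Now consider any symmetric synapse with $S_n\le Ce^{-\mu n}$. Apply Proposition 1 with

$$K=M=r=\lceil(\ln T)^2\rceil .$$

Both $E_K$ and $2^{-r}$ decay faster than every power of $T$. For each large $T$ there is thus a time $t\in[T,(K+2)T]$ with

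$$D(t)\le48K^3F+O(T^{-p})\quad\text{for every fixed }p.\tag{5.2}$$

We shall see that each level can support the trace only over a limited range of times, and that these ranges cannot cover the time axis if $c$ is too small.

Suppose that the synapse sustains (1.2). We may assume $c>0$. For a large real number $\ell$, take $T=\lceil e^\ell\rceil$. Then (5.2) implies

$$F\ge\exp\big(-\ell-c\sqrt\ell-O(\ln\ell)\big).$$

Fix $\delta>0$. By (4.1), there is $\ell_0\ge1$ such that for every $\ell\ge\ell_0$ some level $n$ satisfies

$$\ell-\delta\sqrt\ell\ \le\ \ln\tau_n\ \le\ \ell+(c+\delta)\sqrt\ell-\mu n .\tag{5.3}$$

Let $I_n$ be the set of $\ell\ge\ell_0$ for which (5.3) holds. These sets are compact, possibly empty, and they cover $[\ell_0,\infty)$.

Put $b=c+2\delta$. If $\ell\le\ell'$ both lie in $I_n$, the lower bound at $\ell'$ and the upper bound at $\ell$ give

$$\ell'-\ell\le b\sqrt{\ell'}-\mu n .\tag{5.4}$$

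This has two consequences. First, taking $\ell'=\ell$ shows that $\ell\in I_n$ requires $n\le b\sqrt\ell/\mu$. Second, for $n\ge1$,

$$1-\frac\ell{\ell'}\le\frac b{\sqrt{\ell'}}-\frac{\mu n}{\ell'}\le\frac{b^2}{4\mu n},$$

where the last step maximises a quadratic function of $1/\sqrt{\ell'}$. For large $n$ we therefore have

$$\int_{I_n}\frac{d\ell}\ell\le\frac{b^2}{4\mu n}+O(n^{-2}),$$

and the finitely many remaining integrals are finite. As $\Lambda\to\infty$,

$$\ln\frac\Lambda{\ell_0}\le\sum_{n\le b\sqrt\Lambda/\mu}\ \int_{I_n}\frac{d\ell}\ell\le\frac{b^2}{8\mu}\ln\Lambda+O(1).$$

Hence $b^2\ge8\mu$. Since $\delta$ was arbitrary, $c\ge\sqrt{8\mu}$, which proves part (b). ∎

### 5.3. Finite dynamical length

The rates (5.1) decay faster than any exponential. This is unavoidable for a symmetric synapse that is to outlast all the power laws (1.1).

**Theorem 2.** *Consider a symmetric synapse with $S_n\le Ce^{-n/\xi_{\rm s}}$ and $\tau_n\le Ce^{n/\xi_{\rm d}}$, and let $\theta=1+\xi_{\rm d}/\xi_{\rm s}$. For every large $T$ there is a time $t\in[T,T(\ln T)^3]$ with*

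$$D(t)\le(\ln t)^{C'}\,t^{-\theta}.$$

*In particular, no power law with exponent smaller than $\theta$ is sustained.*

*Proof.* The hypotheses give $S_n/\tau_n\le C\tau_n^{-\theta}$. Hence $F\le C(40K^3/T)^\theta$, and the claim follows from (5.2). ∎

Since $\mathbb P_x(H_y<H_x)\ge W(x,y)$, the hypothesis on $\tau_n$ is easy to check. It holds if each level $n$ has one transition, to the mirror state or to a shallower level, with probability at least a constant times $e^{-n/\xi_{\rm d}}$. In both models of [3] the $\beta$-transitions have this property. The other transitions can be arbitrary, as long as the synapse is symmetric and its profile obeys the stated bound.

### 5.4. Asymmetric synapses

In a symmetric synapse, each level supplies a single time scale. Without symmetry its two states can serve two different scales, which halves the constant.

**Theorem 3.** *Consider synapses with profile (2.2), not necessarily symmetric. None sustains $t^{-1}\exp(-c\sqrt{\ln t})$ for any $c<\sqrt{4\mu}$. There is a binary one that sustains this law for every $c>\sqrt{4\mu}$.*

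*Proof.* The doubled synapse has $S'_k\le Ce^{-\mu k/2}$, by (2.3). The first claim is thus Theorem 1(b) with $\mu/2$ in place of $\mu$.

For the second claim, arrange the states along a line with alternating signs, $x_{2n}=(n,+)$ and $x_{2n+1}=(n,-)$. To the edge between $x_{k-1}$ and $x_k$ assign the number

$$J_k=\tfrac14\pi(x_k)\,e^{-\mu k^2/4}\qquad(k\ge1),$$

which decreases with $k$. Under an LTP signal, a negative state $x$ jumps across each adjacent edge $k$ with probability $J_k/\pi(x)$, and positive states stay put. Under an LTD signal the roles of the two signs are exchanged.

The matrix $W$ is reversible with respect to $\pi$, with edge conductances $J_k/2$. Its diagonal entries are at least $\frac34$, so its spectrum lies in $[0,1]$. For bounded $g$,

$$\pi\Delta g=\sum_{k\ge1}\frac{J_k}2\big(w(x_k)-w(x_{k-1})\big)\big(g(x_k)-g(x_{k-1})\big)=\langle w,Lg\rangle .$$

Now let $g=W^tw$. The spectral theorem and the Cauchy–Schwarz inequality give, for every $k\ge1$,

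$$D(t)=\langle w,LW^{t-1}w\rangle\ge\langle g,Lg\rangle\ge\frac{J_k}{2k}\big(g(x_k)-g(x_0)\big)^2 .$$

Choose the least $k\ge1$ with $\mu k^2/4\ge\ln t$. The chain leaves $x_k$ within $t$ steps with probability at most $tJ_k/\pi(x_k)\le\frac14$, so $|g(x_k)|\ge\frac12$. On the other hand $g(x_0)\to\pi w=0$ as $t\to\infty$, by convergence to equilibrium. Hence $D(t)\ge J_k/(32k)$ for large $t$.

Finally, $\pi(x_k)\ge Ce^{-\mu k/2}$ and $k-1\le2\sqrt{\ln t/\mu}$, so that

$$\frac{\mu k^2}4+\frac{\mu k}2\le\ln t+\sqrt{4\mu\ln t}+\frac{3\mu}4 .$$

We conclude that $D(t)\ge C\,t^{-1}(\ln t)^{-1/2}\exp(-\sqrt{4\mu\ln t})$ for large $t$. ∎

## 6. A variety of default states

When the profile decays slowly, many levels can cooperate on the same time scale. We exploit this by combining the sticky serial chains of Lahiri and Ganguli [5] into a single synapse. The result, proved in Appendix B, is as follows.

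**Proposition 2.** *Let $S$ be any profile, and partition the levels into finite blocks $B_j$. Let $m_j$ be the number of levels in $B_j$, and let $A_j$ be the weight $S_n$ of one chosen level of $B_j$, called its anchor. Choose numbers $0<J_j\le\frac14\min_{n\in B_j}S_n$. There is an irreducible symmetric binary synapse with profile $S$ such that, for every $j$,*

$$D(t)\ge\frac{J_j}2\qquad\text{for}\quad1\le t\le T_j=\frac{m_jA_j}{4J_j}.\tag{6.1}$$

### 6.1. Algebraic profiles

**Theorem 4.** *Suppose that $S_n$ lies between two positive multiples of $(n+1)^{-\kappa}$, with $\kappa>1$, and put*

$$\theta_\kappa=\frac\kappa{\kappa+1}.$$

*(a) For every synapse with profile $S$, symmetric or not, and every integer $T\ge1$, there is a time $t\in[T,2T]$ with $D(t)\le Ct^{-\theta_\kappa}$.*

*(b) Some symmetric binary synapse with profile $S$ sustains $C't^{-\theta_\kappa}(\ln t)^{-\kappa\theta_\kappa}$.*

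*Proof.* (a) Doubling preserves the hypothesis, so we may assume symmetry. We have $E_M\le CM^{1-\kappa}$. Apply Proposition 1 with $r=0$, $K=1$ and $M=\lceil T^{1/(\kappa+1)}\rceil$. Both terms of (4.3) are $O(T^{-\theta_\kappa})$.

(b) For $j\ge0$, let $B_j$ consist of the anchor $2j$ and the odd levels in $[2^j,2^{j+1})$. All its levels are smaller than $2^{j+1}$, so we may take $J_j=\frac14S_{2^{j+1}}$. For $j\ge1$,

$$J_j\ge C\,2^{-j\kappa},\qquad T_j\ge C\,j^{-\kappa}\,2^{j(\kappa+1)}.$$

Given a large $t$, take the least $j$ with $T_j\ge t$. From $T_{j-1}<t$ we get first $j=O(\ln t)$, and then $2^{j(\kappa+1)}\le Ct(\ln t)^\kappa$. The claim follows from (6.1). ∎

In particular, a finite mean depth, which corresponds to $\kappa>2$, is compatible with a forgetting exponent below 1.

### 6.2. The threshold for 1/t forgetting

Algebraic profiles allow a decay slower than $1/t$, and exponential ones do not. To locate the transition we use the continuous iterated logarithm, defined by

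$$\operatorname{slog}x=x\quad(0\le x\le1),\qquad \operatorname{slog}x=1+\operatorname{slog}(\ln x)\quad(x\ge1).$$

Exponentiation raises $\operatorname{slog}$ by 1. The function $\psi$ that raises it by $\frac12$ satisfies $\psi(\psi(x))=e^x$. Such functions are called half-exponential [16].

**Theorem 5.** *For a profile $S$, put $a_n=\operatorname{slog}(1/S_n)-\operatorname{slog}n$.*

*(a) If $\limsup a_n<\frac12$, some symmetric binary synapse with profile $S$ has $tD(t)\to\infty$.*

*(b) If $\liminf a_n>\frac12$, every synapse with profile $S$, symmetric or not, has $\liminf_{t\to\infty}tD(t)\le0$.*

For instance, profiles decaying as $\exp(-(\ln n)^q)$ with $q>1$ have $a_n\to0$, and can sustain $1/t$. Profiles decaying as $\exp(-n^q)$ have $a_n\to1$, and sustain no positive multiple of $1/t$, however small $q>0$ is.

*Proof.* The function $\operatorname{slog}$ is increasing, unbounded and 1-Lipschitz. Taking three logarithms shows that, for fixed $C,p>0$,

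$$\operatorname{slog}(Cx^p)=\operatorname{slog}x+o(1)\qquad(x\to\infty).\tag{6.2}$$

Consequently, if $x\to\infty$ and $\operatorname{slog}y-\operatorname{slog}x$ stays above a positive constant, then $y$ eventually exceeds every fixed power of $x$.

(a) For $j\ge0$, let $B_j$ consist of the anchor $2j$ and the first $\lceil(j+1)/S_{2j}\rceil$ odd levels not used by earlier blocks. Let $N_j$ be its deepest level, and set

$$J_j=\tfrac14\min\{(j+1)2^{-j},\,S_{N_j}\}.$$

Then $m_jA_j\ge j+1$, so that $T_j\ge2^j$. Every profile satisfies $S_n\le1/(n+1)$, which gives

$$N_j\le2(j+1)m_j\le6\,S_{2j}^{-3}.$$

Choose $a\in(0,\frac12)$ larger than $\limsup a_n$. Using the hypothesis twice, together with (6.2), we find

$$\operatorname{slog}(1/S_{N_j})\le\operatorname{slog}N_j+a\le\operatorname{slog}j+2a+o(1).$$

On the other hand, $\operatorname{slog}(2^j/(j+1))=\operatorname{slog}j+1+o(1)$. Since $2a<1$, we have $J_j=\frac14(j+1)2^{-j}$ for large $j$. By (6.1), $tD(t)\ge(j+1)/16$ for $2^{j-1}<t\le2^j$.

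(b) By (2.3) and (6.2), doubling preserves the hypothesis, so we may assume symmetry. Choose $a\in(\frac12,1)$ smaller than $\liminf a_n$. The profile decays faster than every power, so $E_n\le\sqrt{S_n}\sum_k\sqrt{S_k}\le C\sqrt{S_n}$. Hence, for large $n$,

$$\operatorname{slog}(1/E_n)\ge\operatorname{slog}n+a .\tag{6.3}$$

Let $K$ be large. Among the $K+1$ disjoint intervals

$$\big(e^{(2i-1)K},\,e^{(2i+1)K}\big],\qquad i=1,\dots,K+1,$$

at least one contains none of $\tau_0,\dots,\tau_{K-1}$. For such an $i$, take $T=\lceil e^{2iK}\rceil$ and $r=K$. Every level counted in (4.1) has $\tau_n>e^{(2i-1)K}$, and hence $\tau_n>e^{(2i+1)K}$. Thus $TF\le2e^{-K}$, and

$$\eta\le24K^2e^{-K}+10KE_K+2^{-K}.$$

By (6.3), $10KE_K\le\sqrt{E_K}$ for large $K$. Using (6.2) and (6.3), we obtain

$$\operatorname{slog}(1/\eta)\ge\operatorname{slog}K+a-o(1).$$

Let $M$ be the least integer with $E_M\le e^{-3K^2}$. Applying (6.3) at $n=M-1$ gives

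$$\operatorname{slog}M\le\operatorname{slog}K+1-a+o(1).$$

Since $a>1-a>0$, the number $1/\eta$ eventually exceeds every fixed power of $K$ and of $M$. Also $TE_M\le2e^{2K-K^2}$. Proposition 1 therefore provides a time $t\ge e^{2K}$ with

$$tD(t)\le(K+2)\left(4M\eta+2\sqrt{TE_M}\right),$$

and the right-hand side tends to zero as $K\to\infty$. ∎

## 7. Discussion

The default state limits memory in two ways, which correspond to the two factors in the product $M\eta$ of (4.3). The factor $M$ counts the levels that are visited often enough to take part in learning, and it favours the synapse. The factor $\eta$ measures the weight that relaxes on the time scale considered. It must sometimes be small, because a finite total weight has to be shared among infinitely many scales.

For a finite static length, the first factor is only a power of $\ln t$ and the second decides the outcome. This is why an architecture as simple as Model II of [3] attains the optimal constant among symmetric synapses. For algebraic profiles the first factor dominates, and long serial chains lower the exponent below 1. The two effects balance at half-exponential profiles.

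The upper bounds concern laws sustained at all late times. They cannot be replaced by bounds that hold at every late time. Indeed, the blocks in the proof of Theorem 5(a) can be formed for any profile, and (6.1) gives $tD(t)\ge(j+1)/16$ at $t=\lfloor T_j\rfloor$. Every profile thus admits a synapse with $\limsup tD(t)=\infty$. Under the hypotheses of Theorems 1(b), 3 or 5(b), such peaks must alternate with much deeper troughs.

We have not determined the corrections to the leading square root in Theorems 1 and 3, the exact power of the logarithm in Theorem 4, or the borderline case $a_n\to\frac12$ of Theorem 5. All our results concern one LTP signal followed by balanced white noise. The corresponding optimisation for the sustained and coloured signals of [3] is not addressed here.

## Appendix A. Slow and fast levels

We prove Lemma 2. Write $v=Lu$, which is odd, and $\lambda=\|Lv\|_1$. Let $U$ be the set of the $2K$ states on levels $n<K$. Call a state of $U$ *slow* if its level has $\tau_n>\sigma$, and *fast* otherwise. Let $R_0$ be the set of slow states, and put

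$$N=\max_{x\in R_0}\pi(x)|v(x)|,$$

with $N=0$ if $R_0$ is empty.

### Fast states

By (3.5), we can assign to each fast state $x$ a parent $x'$ with $\pi(x)d(x,x')\le\sigma$. The parent is either $\bar x$ or a state on a shallower level.

Starting from $y\in U$, follow parents until reaching a state $z$ that is slow or whose parent is $\bar z$. This takes at most $K-1$ steps, and $\pi$ does not decrease along the way. The triangle inequality gives $\pi(y)d(y,z)\le(K-1)\sigma$. There are two cases.

- If $z$ is slow, then (3.3) applied to $v$ gives
$$\pi(y)|v(y)|\le\pi(z)|v(z)|+K\sigma\lambda\le N+K\sigma\lambda .$$
- If $z$ is fast with parent $\bar z$, then $d(y,\bar y)\le2d(y,z)+d(z,\bar z)$, so that
$$\pi(y)\,d(y,\bar y)\le2K\sigma .\tag{A.1}$$
Since $v$ is odd, (3.3) gives $2\pi(y)|v(y)|\le2K\sigma\lambda$.

Summing over $U$ and adding the deeper levels, we obtain

$$\|v\|_1\le2KN+2K^2\sigma\lambda+E_K\|v\|_\infty .\tag{A.2}$$

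### Slow states

It remains to bound $N$ when $R_0$ is not empty. We enlarge $R_0$ by the states of $U$ that are far from it:

$$Z=\{y\in U:\ \pi(y)d(y,z)>2K\sigma\ \text{ for all }z\in R_0\},\qquad R=R_0\cup Z .$$

A state of $Z$ cannot fall under the first case above, so it satisfies (A.1).

Fix $x\in R_0$. We claim that

$$\operatorname{cap}(x,y)\le\tfrac32F\qquad\text{for all }y\in R\setminus\{x\}.\tag{A.3}$$

- Suppose $y\in R_0$. Let $n$ be the larger of the levels of $x$ and $y$. This level is slow. By (3.5) and the symmetry of $d$, we have $\operatorname{cap}(x,y)\le S_n/(2\tau_n)\le F/2$. This includes the case $y=\bar x$.
- Suppose $y\in Z$. By (A.1) and the definition of $Z$, $d(y,\bar y)\le d(x,y)$. Hence $d(x,\bar x)\le2d(x,y)+d(y,\bar y)\le3d(x,y)$, and so $\operatorname{cap}(x,y)\le3\operatorname{cap}(x,\bar x)\le\frac32F$.

Now let $\nu$ be the measure (3.1) for this $x$ and this $R$. By (A.3),

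$$\pi(x)\,\mathbb P_x(X_{H_R}\ne x)\le\sum_{y\in R\setminus\{x\}}\operatorname{cap}(x,y)\le3KF .$$

Equation (3.2) then gives

$$\Big|\sum_y\nu(y)v(y)\Big|\le6KF\|u\|_\infty .\tag{A.4}$$

We next show that $v$ is close to $v(x)$ on average under $\nu$, by bounding $\sum_y\nu(y)|v(y)-v(x)|$.

- The states of $R$ contribute nothing, since $\nu$ vanishes on $R\setminus\{x\}$.
- If $y\in U\setminus R$, some $z\in R_0$ has $\pi(y)d(y,z)\le2K\sigma$. By (3.4) and (3.3),
$$\nu(y)|v(y)-v(x)|\le2K\sigma\operatorname{cap}(x,y)\,|v(y)-v(x)|\le2K\sigma\lambda .$$
There are at most $2K$ such states.
- The states outside $U$ contribute at most $2E_K\|v\|_\infty$, because $\nu\le\pi$.

The total mass of $\nu$ is at least $\nu(x)=\pi(x)$. Combining these estimates with (A.4) and maximising over $x\in R_0$, we find

$$N\le6KF\|u\|_\infty+4K^2\sigma\lambda+2E_K\|v\|_\infty .$$

Substitution into (A.2) yields

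$$\|v\|_1\le12K^2F\|u\|_\infty+(4K+1)E_K\|v\|_\infty+(8K^3+2K^2)\sigma\lambda ,$$

which implies Lemma 2. ∎

## Appendix B. A bank of serial chains

We prove Proposition 2, with $w(n,\pm)=\pm1$.

### A single block

We drop the index $j$. Place the $2m$ states of the block on a line, with the negative states on the left and their mirror images, in reverse order, on the right. Put the positive anchor state $o$ at the right end, so that $\bar o$ is at the left end.

An LTP signal moves each state $x\ne o$ one step to the right with probability $J/\pi(x)\le\frac12$. An LTD signal moves each state $x\ne\bar o$ one step to the left with the same probability. Call these matrices $V^\pm$, and their mean $V$. Then $V$ is reversible with respect to the restriction of $\pi$, with conductance $J/2$ on every edge.

Under an LTP signal every edge carries the same flux $J$, so only the two ends change weight. For odd $g$ on the block, it follows that

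$$\tfrac12\pi(V^+-V^-)g=J\big(g(o)-g(\bar o)\big)=2Jg(o).\tag{B.1}$$

We need two bounds on $V^sw(o)$.

First, $V$ acts on odd functions through the matrix $V(x,y)-V(x,\bar y)$, indexed by the positive states. This matrix is non-negative. Indeed, the only subtraction occurs on the diagonal at the middle of the line, where $V(x,x)\ge\frac12$ and $V(x,\bar x)\le\frac14$. Hence $V^sw(o)\ge0$ for all $s$.

Second, $m$ edges in series separate $o$ from the negative half of the line. An excursion from $o$ therefore reaches that half with probability

$$\frac{J/2}{m\,\pi(o)}=\frac J{mA}.$$

At most $s$ excursions start during the first $s$ steps, and so

$$V^sw(o)\ge1-\frac{2sJ}{mA}\ge\frac12\qquad\text{for}\quad s\le\frac{mA}{4J}.\tag{B.2}$$

### Connecting the blocks

Set $\rho_j=1/(2T_j+2)$. Let $q$ be the probability distribution proportional to $\rho_j\pi(y)$ for $y$ in block $j$. For $x$ in block $j$, define

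$$W^\pm(x,y)=(1-\rho_j)V_j^\pm(x,y)+\rho_j\,q(y).$$

This synapse is symmetric and irreducible. Under $\pi$, the added jumps remove the weight $\rho_j\pi(y)$ from each state $y$ of block $j$ and return the same weight to it. Thus $\pi W=\pi$.

The added jumps do not depend on the signal, so they cancel in $\Delta$. They also contribute nothing to $Wg$ when $g$ is odd, because $q$ is mirror symmetric. By (B.1),

$$D(t)=\sum_j2J_j\,(1-\rho_j)^t\,V_j^{t-1}w(o_j).$$

Every term is non-negative. For $t\le T_j$ we have $(1-\rho_j)^t\ge\frac12$, and (B.2) shows that the $j$th term is at least $J_j/2$. ∎
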